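\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{hyp}{Hypothesis}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hY}{\hat{\mathbf{Y}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rmax}{r_{\max}}

\begin{document}

\title{Why Does the Principal Spectrum Memorize Popularity? A Proof from a Single Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recommendation models trained on long-tailed data store item popularity in the principal singular vector of their score matrix. Lin et al.\ (WSDM 2025) made this precise in their Popularity Memorization theorem, a lower bound on the cosine between the two vectors. Their proof, and its later extension by Lyubinin, estimates one coordinate of the singular vector by applying a Perron--Frobenius bound to an auxiliary matrix.

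We prove the full theorem, with the same constants, by expanding one squared norm over the items and bounding it term by term. The auxiliary matrix, its eigenvalue bound and the coordinate estimate are no longer needed. Two further short arguments strengthen the companion amplification theorem and show that, for Zipf exponent $\alpha\ge2$, the best possible lower bound on the cosine is $1/\sqrt{\zeta(2\alpha)}$.
\end{abstract}

\keywords{Recommender System; Popularity Bias; Singular Vectors}

\maketitle

\section{Introduction}

Collaborative filtering learns from interaction data in which a few items receive most of the attention, and the trained models tend to favor those items even more. Lin et al.~\cite{lin} gave a spectral explanation. Their main theorem states that, under a power law, the popularity vector $\br$ makes a small angle with the principal right singular vector $\bq_1$ of the score matrix. Their analysis of bias amplification and their debiasing method ReSN both rest on this alignment.

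We know of two proofs, the original and its extension to arbitrary popularity distributions by Lyubinin~\cite{lyubinin}. Both take the same route: 1) pass from $\bq_1$ to the left singular vector, and back to a single coordinate of $\bq_1$; 2) delete the most popular item and estimate the row sums of the remaining Gram matrix; 3) turn these into an eigenvalue bound by Perron--Frobenius theory; 4) turn that bound into an estimate of the chosen coordinate. We replace these four steps by one.

\textbf{A Single Sum of Squares.} Let the binary interaction matrix $\bY$ have columns $\by_1,\dots,\by_m$, most popular first, and largest singular value $\sigma_1$. Take $\bq_1$ nonnegative. Then
\[
\sigma_1^4=\sum_{i=1}^m(\by_i^\top\bY\bq_1)^2\le(\br^\top\bq_1)^2+\sigma_1^2\sum_{i=2}^m r_i .
\]
In the first term we have replaced $\by_1$ by the all-ones vector, and in the others we have used Cauchy--Schwarz. Solving for $\br^\top\bq_1$ and inserting the power law gives the theorem.

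This paper contributes the following:
\begin{itemize}
\item A shorter and more elementary proof of both bounds in the memorization theorem (Theorem~\ref{thm:mem}).
\item A short proof of a stronger amplification theorem, which allows imperfect alignment (Theorem~\ref{thm:amp}).
\item The optimal memorization constant for $\alpha\ge2$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The proof of Theorem~\ref{thm:mem} does not use the other two results.

\section{Preliminaries}\label{sec:pre}

This section fixes the setting, which is the one used in the proofs of \cite{lin,lyubinin}.

\textbf{Task Formulation.} There are $n$ users and $m$ items. Their interactions form a nonzero matrix $\bY\in\{0,1\}^{n\times m}$ with columns $\by_i$. Write $\be$ for the all-ones vector in $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. The popularity vector is $\br=\bY^\top\be$. Since the entries of $\bY$ are binary, $r_i=\|\by_i\|^2$. Items are numbered so that $\rmax=r_1\ge\dots\ge r_m$. Inequalities between vectors, and absolute values of vectors, are entrywise.

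\textbf{Recommendation Models.} A model with embeddings $\mathbf U\in\mathbb R^{n\times d}$ and $\mathbf V\in\mathbb R^{m\times d}$ predicts the scores $\hY=\mathbf U\mathbf V^\top$. We write its singular value decomposition (SVD) as $\hY=\sum_{k=1}^L\sigma_k\bp_k\bq_k^\top$, with $L=\min(n,m)$ and $\sigma_1\ge\dots\ge\sigma_L$, and set $\sigma_k=0$ for $k>L$. The pair $(\bp_1,\bq_1)$ can be negated freely, so we orient it to have
\[
\cos(\br,\bq_1)=\br^\top\bq_1/\|\br\|\ge0 .
\]

\textbf{Objective Function.} As in \cite[Appendix A.1]{lin}, a \emph{trained model with sufficient capacity} is a global minimizer of $\|\bY-\hY\|_F^2$ over unconstrained embeddings. Any $d\ge1$ is allowed. (Other losses enter the proof in \cite{lin} only through an informal approximation by this one, and we make no claim about them.) The Eckart--Young theorem~\cite{ey} says that every best Frobenius-norm approximation of $\bY$ of rank at most $d$ consists of the leading $\min(d,L)$ terms of some SVD of $\bY$. Hence $\sigma_1^2$ is the largest eigenvalue of $\bZ=\bY^\top\bY$, and
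\begin{equation}\label{eq:eig}
\bZ\bq_1=\sigma_1^2\bq_1,\qquad \|\bY\bq_1\|=\sigma_1 .
\end{equation}

\section{Understanding Memorization and Amplification}

We now state the two results of \cite{lin} in the form in which we prove them.

\subsection{Popularity Bias Memorization Effect}

Lin et al.\ assume the Zipf law $r_g=\rmax g^{-\alpha}$. We need only the upper bound, which also permits counts rounded down to integers.

\begin{hyp}\label{hyp}
For some $\alpha>1$, we have $r_g\le\rmax g^{-\alpha}$ for $1\le g\le m$.
\end{hyp}

The condition $\alpha>1$ makes the series $\zeta(\alpha)=\sum_{g\ge1}g^{-\alpha}$ converge. As $m$ is finite, the hypothesis gives
\begin{equation}\label{eq:zipf}
\|\br\|\le\rmax\sqrt{\zeta(2\alpha)},\qquad
\sum_{i=2}^m r_i<\tau:=\rmax(\zeta(\alpha)-1).
\end{equation}

\begin{theorem}[Popularity Memorization Effect; Lin et al.]\label{thm:mem}
Under Hypothesis~\ref{hyp}, every trained model with sufficient capacity satisfies
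\begin{equation}\label{eq:m1}
\cos(\br,\bq_1)\ge\frac{\sigma_1^2}{\rmax\sqrt{\zeta(2\alpha)}}
\sqrt{1-\frac{\rmax(\zeta(\alpha)-1)}{\sigma_1^2}}
\end{equation}
whenever the right-hand side is real. For $\alpha>2$ it is always real, and
\begin{equation}\label{eq:m2}
\cos(\br,\bq_1)\ge\sqrt{\frac{2-\zeta(\alpha)}{\zeta(2\alpha)}} .
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:mem}. These are the two bounds of \cite[Theorem 1]{lin}. The orientation of $\bq_1$, the convergence of $\zeta(\alpha)$ and the reality of the square root are implicit there, and are needed for the statement to make sense.

\subsection{Popularity Bias Amplification Effect}

Let $\eta$ be the fraction of users who score item $1$ strictly above every other item. Let $\phi(t)$ be the number of users $u$ whose entry $p_{1u}$ in $\bp_1$ exceeds $t$.

\begin{theorem}[Popularity Bias Amplification]\label{thm:amp}
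Assume Hypothesis~\ref{hyp}, and put
\[
\gamma=\frac{1-2^{-\alpha}}{\sqrt{2\zeta(2\alpha)}},\qquad
\delta=\Bigl\|\bq_1-\frac{\br}{\|\br\|}\Bigr\| .
\]
If $\delta<\gamma$, then
\begin{equation}\label{eq:amp}
\eta\ge\frac1n\,\phi\Bigl(\frac{\sigma_2}{(\gamma-\delta)\sigma_1}\Bigr).
\end{equation}
\end{theorem}

See Appendix~\ref{app:amp} for the proof. Theorem 2 of \cite{lin} assumes nearly perfect alignment, which its proof takes to mean $\delta=0$, and has $\sum_{k\ge2}\sigma_k$ in place of $\sigma_2$. Since $\phi$ is nonincreasing, Eq.~\eqref{eq:amp} implies it.

\section{Sharpening the Memorization Bound}

We next determine how far Eq.~\eqref{eq:m2} can be improved, and then discuss the scope of the argument.

\subsection{The Optimal Constant}

\begin{theorem}[Optimal Memorization Constant]\label{thm:sharp}
Assume Hypothesis~\ref{hyp} and consider a trained model with sufficient capacity.
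\begin{enumerate}
\item[(a)] If $\alpha\ge2$, then
\[
\cos(\br,\bq_1)\ge\frac{\rmax}{\|\br\|}\ge\frac1{\sqrt{\zeta(2\alpha)}} .
\]
\item[(b)] The last constant cannot be replaced by a larger one depending only on $\alpha$.
\item[(c)] For every $\alpha>1$, we have $\sigma_1^2\le\rmax\sqrt{\zeta(\alpha)}$, and the right-hand side of Eq.~\eqref{eq:m1}, when real, is at most $1/\sqrt{\zeta(2\alpha)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By (c), part (a) improves on both bounds of Theorem~\ref{thm:mem} when $\alpha\ge2$. As $\alpha$ decreases to $2$, Eq.~\eqref{eq:m2} guarantees a cosine of about $0.573$, while the optimal value is about $0.961$. The worst case occurs when no two items share a user.

\subsection{Discussions}

\textbf{Distribution-Free.} The sum-of-squares step does not use the power law. It holds for any nonnegative unit eigenvector $\bq$ of $\bZ$ with eigenvalue $\sigma_1^2$. We may also replace the first $k$ columns by $\be$, rather than only the first, which gives
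\[
\sigma_1^4\le k(\br^\top\bq)^2+\sigma_1^2\sum_{i>k}r_i .
\]
The case $k=1$ is the bound established in the proof of \cite[Theorem 1A]{lyubinin}. Under Hypothesis~\ref{hyp}, choose $k$ with $\sum_{g>k}g^{-\alpha}\le1/2$. Since $\sigma_1^2\ge\rmax$, we get $\cos(\br,\bq)\ge1/\sqrt{2k\zeta(2\alpha)}$. This is positive for every $\alpha>1$, even where Eq.~\eqref{eq:m1} is undefined.

\textbf{Range of the First Bound.} If Eq.~\eqref{eq:m1} is defined, then Theorem~\ref{thm:sharp}(c) gives $\zeta(\alpha)-1\le\sigma_1^2/\rmax\le\sqrt{\zeta(\alpha)}$. This forces $\sigma_1^2/\rmax\le(1+\sqrt5)/2$. The ratios above $100$ measured in \cite[Appendix B.2]{lin} therefore lie outside the range of Theorem~\ref{thm:mem}.

\textbf{Differences from the Earlier Proofs.} From \cite{lin} we keep the reduction from $\hY$ to $\bY$, the nonnegative singular vector, the separate treatment of the top item through $\by_1\le\be$, and the bound $\sigma_1^2\ge\rmax$. The simplification is to bound the other items one at a time, where \cite{lin,lyubinin} bound them jointly through the spectrum of a submatrix. Each item $i\ge2$ contributes at most $\sigma_1^2r_i$, and these contributions add up to exactly the error term of the joint estimate. So nothing is lost, and all four steps listed in the introduction can be dropped.

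\section{Related Work}

\textbf{Analyses on Popularity Bias.} The memorization and amplification theorems are due to Lin et al.~\cite{lin}. Lyubinin~\cite{lyubinin} removed the power-law assumption from the first, and bounded the alignment of $\br$ with the leading $k$ singular vectors from both sides. Cheng~\cite{cheng} finds a rank-one popularity component in population-optimal softmax scores, which is a different model.

\textbf{Methods from Spectral Graph Theory.} Applying Cauchy--Schwarz to every column is a standard proof that the spectral norm is at most the Frobenius norm. For binary matrices this reads $\sigma_1^2\le\sum_ir_i$; see \cite[Proposition 2.1]{bfp}. Our key step is that calculation with one column treated differently. Taking absolute values in a Rayleigh quotient is also classical \cite[Section 2]{bfp}. The block decomposition behind Theorem~\ref{thm:sharp}(a) is akin to the vertex-deletion bounds on eigenvector entries of Li, Wang and Van Mieghem~\cite{lwv} and Goldberg~\cite{goldberg}. Puravankara and Veetil~\cite{pv} study the angle between degree vectors and eigenvectors by perturbation theory.

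The work closest to ours is the pair of proofs in \cite[Appendix A.1]{lin} and \cite[Theorem 1A]{lyubinin}. We differ in two respects: 1) we reach the same inequality without an auxiliary spectral estimate; 2) we determine the optimal constant for $\alpha\ge2$.

\section{Conclusion}

The memorization theorem follows from a termwise estimate of $\|\bY^\top\bY\bq_1\|^2$. For $\alpha\ge2$, its bound can be raised to the optimal value $1/\sqrt{\zeta(2\alpha)}$. Like the earlier proofs, ours concerns exact minimizers of the squared loss. We have not determined the optimal constant for $1<\alpha<2$, or explained the strong alignment observed when $\sigma_1^2$ is much larger than $\rmax$.

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:mem}}\label{app:mem}

We first check that $\bq_1$ is nonnegative, and then expand the sum of squares.

\textbf{Part 1: the sign of $\bq_1$.} The positive semidefinite matrix $\bZ$ has diagonal $\br$, so $\sigma_1^2\ge\rmax$. The right-hand side of Eq.~\eqref{eq:m1} is real exactly when $\sigma_1^2\ge\tau$, which we now assume. This is automatic for $\alpha\ge2$, since then $\zeta(\alpha)<2$ and $\tau<\rmax$.

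By Eq.~\eqref{eq:zipf}, $\operatorname{tr}\bZ<\rmax+\tau\le2\sigma_1^2$, so the eigenvalue $\sigma_1^2$ is simple. As $\bZ$ has nonnegative entries, $|\bq_1|$ also maximizes its Rayleigh quotient. Hence $\bq_1=\pm|\bq_1|$. Our orientation selects the plus sign, because $\br^\top|\bq_1|=\be^\top\bY|\bq_1|>0$.

\textbf{Part 2: the sum of squares.} Put $\bx=\bY\bq_1\ge\mathbf 0$. Since $\mathbf 0\le\by_1\le\be$, we have $0\le\by_1^\top\bx\le\be^\top\bx=\br^\top\bq_1$. By Cauchy--Schwarz, $(\by_i^\top\bx)^2\le r_i\sigma_1^2$. With Eqs.~\eqref{eq:eig} and \eqref{eq:zipf}, this gives
\[
\sigma_1^4=\|\bY^\top\bx\|^2=\sum_{i=1}^m(\by_i^\top\bx)^2\le(\br^\top\bq_1)^2+\sigma_1^2\tau .
\]
Therefore
\[
\cos(\br,\bq_1)=\frac{\br^\top\bq_1}{\|\br\|}\ge
\frac{\sqrt{\sigma_1^2(\sigma_1^2-\tau)}}{\rmax\sqrt{\zeta(2\alpha)}},
\]
which is Eq.~\eqref{eq:m1}. For $\alpha>2$ we have $\sigma_1^2\ge\rmax>\tau$, so the numerator is at least $\sqrt{\rmax(\rmax-\tau)}=\rmax\sqrt{2-\zeta(\alpha)}$. This is Eq.~\eqref{eq:m2}. \qed

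\subsection{Proof of Theorem~\ref{thm:amp}}\label{app:amp}

Fix $i\ge2$. Let $\bv$ be the unit vector with entries $1/\sqrt2$ at position $1$ and $-1/\sqrt2$ at position $i$. By Hypothesis~\ref{hyp} and Eq.~\eqref{eq:zipf},
\[
\bq_1^\top\bv\ge\frac{r_1-r_i}{\sqrt2\,\|\br\|}-\delta\ge\gamma-\delta .
\]
The matrix $\hY-\sigma_1\bp_1\bq_1^\top$ has spectral norm $\sigma_2$. Hence every user $u$ with $p_{1u}>\sigma_2/((\gamma-\delta)\sigma_1)$ satisfies
\[
\frac{\hat y_{u1}-\hat y_{ui}}{\sqrt2}=(\hY\bv)_u
\ge\sigma_1p_{1u}(\gamma-\delta)-\sigma_2>0 .
\]
This holds for all $i\ge2$, so each such user is counted in $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We prove the three statements in order. Since $Z_{ij}$ counts the users common to items $i$ and $j$,
\begin{equation}\label{eq:overlap}
0\le Z_{ij}\le\min(r_i,r_j)\le\rmax\max(i,j)^{-\alpha}.
\end{equation}

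\textbf{Part 1: the lower bound.} Let $\alpha\ge2$. Then $\bq_1\ge\mathbf 0$ by Part 1 of Appendix~\ref{app:mem}. Split off the first coordinate:
\[
\bZ=\begin{pmatrix}\rmax&\bz^\top\\ \bz&\bC\end{pmatrix},\qquad
\bq_1=\begin{pmatrix}a\\ \bw\end{pmatrix}.
\]
Exactly $2g-3$ pairs of integers $i,j\ge2$ have maximum $g$. By Eq.~\eqref{eq:overlap},
\[
\frac{\|\bC\|_F^2}{\rmax^2}\le\sum_{g\ge2}\frac{2g-3}{g^4}
\le\sum_{g\ge2}\Bigl(\frac1{g^2}-\frac1{(g+1)^2}\Bigr)=\frac14 .
\]
The middle inequality holds termwise, as $(2g+1)g^2-(2g-3)(g+1)^2=4g+3>0$. Thus $\bw^\top\bC\bw\le\rmax\|\bw\|^2/2$.

The last $m-1$ rows of Eq.~\eqref{eq:eig} read $a\bz+\bC\bw=\sigma_1^2\bw$. Take the inner product with $\bw$, and use $\sigma_1^2\ge\rmax$ and $\|\bw\|^2=1-a^2$. We obtain $a\,\bz^\top\bw\ge\rmax(1-a^2)/2$. Since $\bz\le(r_2,\dots,r_m)^\top$,
\[
a\,\br^\top\bq_1\ge\rmax a^2+a\,\bz^\top\bw\ge\rmax\frac{1+a^2}{2}.
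\]
So $a>0$, and $\br^\top\bq_1\ge\rmax(a+a^{-1})/2\ge\rmax$. Dividing by $\|\br\|$ and using Eq.~\eqref{eq:zipf} proves (a).

\textbf{Part 2: optimality.} For a positive integer $N$, take $r_g=\lfloor Ng^{-\alpha}\rfloor$ for $1\le g\le N^{1/\alpha}$, and give the items pairwise disjoint sets of users. Then $\bZ$ is diagonal, $\bq_1$ is the first coordinate vector, and $\cos(\br,\bq_1)=N/\|\br\|$. By dominated convergence, this tends to $1/\sqrt{\zeta(2\alpha)}$ as $N\to\infty$, proving (b). For integer $\alpha$, the choice $r_g=(m!/g)^\alpha$ with $m\to\infty$ gives the same limit under the exact Zipf law.

\textbf{Part 3: comparison with Eq.~\eqref{eq:m1}.} Let $\alpha>1$. Exactly $2g-1$ pairs of positive integers have maximum $g$. There are also $2g-1$ integers $k$ with $(g-1)^2<k\le g^2$, and each has $k^{-\alpha}\ge g^{-2\alpha}$. By Eq.~\eqref{eq:overlap},
\[
\sigma_1^4\le\|\bZ\|_F^2\le\rmax^2\sum_{g\ge1}(2g-1)g^{-2\alpha}\le\rmax^2\zeta(\alpha).
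\]
Since $\sigma_1^2\ge\rmax$, it follows that $\sigma_1^2(\sigma_1^2-\tau)\le\rmax^2\zeta(\alpha)-\rmax\tau=\rmax^2$. This proves (c). \qed

\end{document}
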